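# BRÉZIS' THEOREM AND GENERALIZED QUASI-VARIATIONAL INEQUALITIES FOR PSEUDO-MONOTONE OPERATORS WITH ARBITRARY AFFINE KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a bounded coercive operator on a reflexive Banach space is surjective if it is pseudo-monotone with respect to some kernel $\beta(b,a)=M_b(b-a)$. The bounded linear operators $M_b$ need not be invertible, uniformly bounded or continuous in $b$. Brézis' theorem is the case $M_b=I$. Under a boundary condition and suitable conditions on the constraint map, we solve generalized quasi-variational inequalities for such operators. We also construct a mod 2 degree which extends both the Browder–Skrypnik degree reduced mod 2 and, in Hilbert spaces, Smale's degree for Fredholm maps of index zero.

*2020 Mathematics Subject Classification:* 47H04, 47H05, 47H11, 47J20, 49J40.

*Keywords:* Affine kernels, pseudo-monotone operators, generalized quasi-variational inequalities, topological degree.

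## 1. Introduction

In 1985, Shih and Tan [18] studied generalized quasi-variational inequalities in locally convex spaces. The later variational-like theory replaces the difference $b-a$ by a kernel $\beta(b,a)$. Chowdhury [6] treated non-compact domains by means of the minimax inequality of [7]. His kernel is continuous, is affine in $a$ and vanishes on the diagonal. On a Banach space such a kernel has the form
$$\beta(b,a)=M_b(b-a) \tag{1.1}$$
with bounded linear operators $M_b$. The purpose of a kernel is to reach operators which are not monotone, but become so when increments at $b$ are tested against $M_b$. For linear operators this is the passage from the Lax–Milgram lemma to $T$-coercivity [2].

The existence theorems known to us restrict the dependence of $M_b$ on $b$. It is the identity in the theorems of Brézis [3] and of Browder and Hess [5], and it is fixed in Petryshyn's theory [16]. Skrypnik [20] absorbs into the operator a multiplier which depends regularly on $b$. In [6] the kernel must be continuous in the topology that supplies compactness, which in applications is usually the weak topology. The difficulty is already visible in Galerkin's method. If Galerkin solutions $x_n$ converge weakly to $b$, the equation cannot be tested with $M_b(x_n-b)$, since this vector need not be close to the Galerkin space.

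We show that, for bounded operators on reflexive spaces, no restriction on $b\mapsto M_b$ is needed.

- Theorem 3.1 extends Brézis' surjectivity theorem for coercive pseudo-monotone operators to every kernel (1.1).
- Corollaries 3.2 and 3.3 give a nonlinear $T$-coercivity theorem and solve a class of elliptic systems with linear growth that need not satisfy the Legendre–Hadamard condition.
- Theorems 3.5 and 3.6 solve generalized quasi-variational inequalities under a boundary condition and an openness or continuity condition.
- Theorem 3.7 constructs a mod 2 degree for maps which are locally of class $(S_+)$ with respect to such kernels.

The proofs do not approximate the operator. Assuming that there is no solution, we glue affine test maps into a map $W$ which pairs positively with the operator. We then show that $W$ has a zero. Although $W$ need not be a Fredholm map, the boundary condition forces it to be semi-Fredholm wherever it is small. Example 3.8 shows that the principle fails for weakly continuous quadratic test maps.

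## 2. Preliminaries

Throughout, $G$ and $Y$ are nonzero real reflexive Banach spaces, and $A\subset G$ is closed, bounded and convex. Weak convergence is denoted by $\rightharpoonup$. Set-valued maps have nonempty values, and affine maps are continuous. An operator is *bounded* if it maps bounded sets to bounded sets, and *demicontinuous* if it is norm-to-weak continuous. An *affine kernel* is any map (1.1) with $M_b\in\mathcal L(G,Y)$.

We use four standard facts.

**(F1)** Every point in the weak closure of a bounded subset of a reflexive space is the weak limit of a sequence from that subset [9].

**(F2)** If $C\subset G^*$ is weakly compact and convex and $D\subset G$ is convex, both nonempty, then $\min_{w\in C}\sup_{z\in D}\langle w,z\rangle=\sup_{z\in D}\min_{w\in C}\langle w,z\rangle$ [14].

**(F3)** Among bounded linear operators with closed range and finite-dimensional kernel, the index, with values in $\mathbb Z\cup\{-\infty\}$, is locally constant [13, Chapter IV, §5].

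**(F4)** A smooth proper Fredholm map from a Banach manifold, possibly with boundary, into an open ball has an open dense set of regular values. If the index is zero and there is no boundary, the number of preimages of a regular value is finite, and its parity does not depend on that value [21], [17].

**Definition 2.1.** Let $J:A\to2^{Y^*}$ be bounded.

(1) Given an affine kernel $\beta$, we call $J$ *$\beta$-pseudo-monotone* if its values are closed and convex and the following holds. Whenever $x_n\rightharpoonup b$ in $A$, $u_n\in J(x_n)$, $u_n\rightharpoonup u$ and
$$\limsup_n\langle u_n,M_b(x_n-b)\rangle\le0,$$
we have $u\in J(b)$ and $\langle u_n,M_b(x_n-b)\rangle\to0$.

(2) A map $V:G\to Y$ *separates $J$ from $p\in Y^*$ at $b$* if there are $\varepsilon>0$ and a weak neighborhood $N$ of $b$ such that
$$\langle u-p,V(x)\rangle\ge\varepsilon\qquad(x\in N\cap A,\ u\in J(x)).$$

(3) We call $J$ *affinely pseudo-monotone* if, for every $b\in A$ and $p\notin J(b)$, some affine map separates $J$ from $p$ at $b$.

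A bounded operator on $G$ has property (1) or (3) if it has that property on every closed ball.

For $M_b=I$, property (1) is the generalized pseudo-monotonicity of [5]. Every bounded Brézis pseudo-monotone operator on $G$ has it. For $M_b=0$ it includes the bounded weakly continuous operators. Taking $x=b$ in (2) shows that an affinely pseudo-monotone operator has closed convex values.

**Lemma 2.2.** *Let $X$ be reflexive, $b\in X$, and $S\subset X\times\mathbb R^2$ bounded. Suppose that, whenever $(b,r,s)$ is the weak limit of a sequence in $S$, either $s>0$ or $s=0<r$. Then there are $k,\varepsilon>0$ and a weak neighborhood $N$ of $b$ such that $r+ks\ge\varepsilon$ for all $(x,r,s)\in S$ with $x\in N$.*

*Proof.* The weak closure $\bar S$ is weakly compact, so $\Gamma=\{(r,s):(b,r,s)\in\bar S\}$ is compact. By (F1), we have $s\ge0$ on $\Gamma$ and $s>0$ on the compact set $\Gamma\cap\{r\le0\}$. Thus $r+ks>0$ on $\Gamma$ for some $k>0$, and then $r+ks>\varepsilon$ on $\Gamma$ for some $\varepsilon>0$. The projection to $X$ of $\bar S\cap\{r+ks\le\varepsilon\}$ is weakly compact and omits $b$. Let $N$ be its complement. □

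Taking $s=0$ gives a sequential criterion. An affine map $V$ separates $J$ from $p$ at $b$ provided that
$$\liminf_n\langle u_n-p,V(x_n)\rangle>0\quad\text{whenever }x_n\rightharpoonup b\text{ in }A,\ u_n\in J(x_n). \tag{2.1}$$

The second part of the next lemma uses Minty's argument along line segments, as in [6, Lemma 2.1].

**Lemma 2.3.** *Let $\beta$ be an affine kernel. A bounded operator $J$ is affinely pseudo-monotone in each of the following cases:*

(1) *$J$ is $\beta$-pseudo-monotone;*

(2) *$J$ is defined on $G$, has closed convex values and satisfies $\langle w-u,\beta(b,a)\rangle\ge0$ for all $w\in J(b)$, $u\in J(a)$. In addition, each $M_b$ has dense range and, for all $b,z\in G$ and $y\in Y$, the function $t\mapsto\sup_{w\in J(b+tz)}\langle w,y\rangle$ is upper semi-continuous and $M_{b+tz}z\to M_bz$ as $t\downarrow0$.*

*Proof.* Let $p\notin J(b)$.

(1) Choose $m\in Y$ with $\langle u-p,m\rangle\ge1$ for all $u\in J(b)$. Let $S$ consist of the points
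$$\big(x,\ \langle u-p,m\rangle,\ \langle u-p,M_b(x-b)\rangle\big),\qquad x\in A,\ u\in J(x).$$
Suppose that a sequence in $S$, given by $(x_n,u_n)$, converges weakly to $(b,r,s)$ with $s\le0$. We may assume $u_n\rightharpoonup u$. Since $\langle p,M_b(x_n-b)\rangle\to0$, the definition gives $s=0$ and $u\in J(b)$, so $r\ge1$. By Lemma 2.2, some map $V(x)=m+kM_b(x-b)$ separates $J$ from $p$ at $b$.

(2) Since $M_b$ has dense range and $J(b)$ is bounded, there is $z$ with $\sup_{w\in J(b)}\langle w-p,M_bz\rangle<0$. For $c=b+tz$ with $t>0$ small and for $w\in J(c)$, the continuity assumptions give $\langle w-p,M_cz\rangle<0$. Fix such $c$ and $w$, and put $V(x)=M_c(x-c)$. Then
$$\langle u-p,V(x)\rangle\ge\langle w-p,V(x)\rangle\qquad(u\in J(x)).$$
The right side is weakly continuous in $x$ and positive at $x=b$. □

A *ruled family* on a compact interval $\Lambda$ is a finite sum
$$W_t(x)=\sum_{i=1}^n g_i(Px,t)V_i(x),\qquad x\in G,\ t\in\Lambda, \tag{2.2}$$
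where $P\in\mathcal L(G,\mathbb R^l)$, $g_i\in C^\infty(\mathbb R^{l+1})$ and the maps $V_i:G\to Y$ are affine. A *ruled map* is such a sum without the parameter. Ruled families are bounded on bounded sets. They are closed under addition and under multiplication by smooth functions of $t$.

**Lemma 2.4.** *Let $C\subset G\times\Lambda$ be bounded and let $T:C\to2^{Y^*}$. Suppose that each point in the weak closure of $C$ has a weak neighborhood $N$ and an affine map $V$ with*
$$\inf\{\langle u,V(x)\rangle:(x,t)\in N\cap C,\ u\in T(x,t)\}>0.$$
*Then there are a ruled family $W_t$ and $\varepsilon>0$ such that $\langle u,W_t(x)\rangle\ge\varepsilon$ for all $(x,t)\in C$ and $u\in T(x,t)$.*

*Proof.* Finitely many basic weak neighborhoods $N_i$, with maps $V_i$, cover the weak closure of $C$. Collect the functionals defining them into one map $P$. Then $N_i=\{(x,t):(Px,t)\in O_i\}$ with $O_i\subset\mathbb R^{l+1}$ open. Choose smooth $g_i\ge0$ supported in $O_i$ whose sum is $1$ on the compact image of that weak closure, and use (2.2). □

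The following lemma is our main tool. It has no Fredholm hypothesis.

**Lemma 2.5.** *To each bounded open $\Omega\subset G$ and each ruled map $W$ with $\inf_{\partial\Omega}\|W\|>0$ one can assign $d(W,\Omega)\in\mathbb Z_2$ so that:*

(a) *if $W_t$ is a ruled family with $\inf_{\partial\Omega\times\Lambda}\|W_t(x)\|>0$, then $d(W_t,\Omega)$ is independent of $t$;*

(b) *if $d(W,\Omega)\ne0$, then $W$ has a zero in $\Omega$;*

(c) *$d(M(\cdot-a_0),\Omega)=1$ if $M:G\to Y$ is an isomorphism and $a_0\in\Omega$;*

(d) *if $\Omega_1,\Omega_2$ are disjoint open subsets of $\Omega$, possibly empty, and $\|W\|$ is bounded away from zero on $\bar\Omega\setminus(\Omega_1\cup\Omega_2)$, then $d(W,\Omega)=d(W,\Omega_1)+d(W,\Omega_2)$.*

*Proof.* Put $d(W,\emptyset)=0$. For $\Omega\neq\emptyset$, consider a ruled family on $[0,1]$ with $\|W_t(x)\|\ge2\varepsilon$ on $\partial\Omega\times[0,1]$. Let $Z=\ker P$, let $R=\operatorname{diam}\Omega$, and set
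$$U=\{(x,t)\in\Omega\times[0,1]:\|W_t(x)\|<\varepsilon\}.$$
By (2.2),
$$W_t(x+z)=W_t(x)+B(Px,t)z\qquad(z\in Z), \tag{2.3}$$
where $B:\mathbb R^{l+1}\to\mathcal L(G,Y)$ is norm continuous.

**Step 1.** Let $(x,t)\in U$ and let $z\in Z$ be a unit vector. There is $s\in(0,R]$ with $x+sz\in\partial\Omega$, and (2.3) gives $s\|B(Px,t)z\|\ge\varepsilon$. Hence
$$\|B(Px,t)z\|\ge(\varepsilon/R)\|z\|\qquad((x,t)\in U,\ z\in Z). \tag{2.4}$$
The derivative $W_t'(x)$ agrees with $B(Px,t)$ on $Z$, which is closed and of finite codimension. So $W_t'(x)$ has closed range and finite-dimensional kernel on $U$. By (F3), the set $U^0\subset U$ where its index is zero is open and closed in $U$.

**Step 2.** We show that $(x,t)\mapsto W_t(x)$ is proper from $U$ to the open ball of radius $\varepsilon$. Let $(x_n,t_n)\in U$ and $W_{t_n}(x_n)\to y$ with $\|y\|<\varepsilon$. Write $G=E\oplus Z$ with $\dim E<\infty$, and $x_n=e_n+z_n$.

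Along a subsequence $e_n$ and $t_n$ converge. Then $B_n=B(Pe_n,t_n)$ converges in norm to an operator $B_\infty$, which satisfies (2.4) on $Z$. By (2.3),
$$B_\infty z_n=W_{t_n}(x_n)-W_{t_n}(e_n)+(B_\infty-B_n)z_n$$
converges. Hence $z_n$ converges, and $(x_n,t_n)\to(x,t)$ with $x\in\bar\Omega$ and $W_t(x)=y$. Since $\|y\|<\varepsilon$, we have $(x,t)\in U$. The restriction to $U^0$ is therefore proper as well.

**Step 3.** Apply Steps 1 and 2 to a constant family $W$. On the set of $x\in\Omega$ with $\|W(x)\|<\varepsilon$ and $\operatorname{ind}W'(x)=0$, the map $W$ is a smooth proper Fredholm map of index zero into the ball. Define $d(W,\Omega)$ as the parity of the number of preimages, in this set, of a regular value of this restriction. By (F4) it is well defined. It does not depend on $\varepsilon$, since the regular value can be taken arbitrarily small. Properties (b), (c) and (d) follow; for (b), note that a proper map has closed range.

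To prove (a), it suffices after reparametrization to compare $t=0$ and $t=1$. The map on $U^0$ is proper and Fredholm of index one. Choose a value which is regular for it and for its restrictions to $t=0$ and $t=1$. Its preimage is a compact one-dimensional manifold, whose boundary consists of the points counted by $d(W_0,\Omega)$ and $d(W_1,\Omega)$. Such a manifold has an even number of boundary points. □

## 3. Surjectivity, generalized quasi-variational inequalities and degree for pseudo-monotone operators with affine kernels

We begin with the extension of Brézis' theorem.

**Theorem 3.1.** *Let $a_0$ be an interior point of $A$, let $p\in Y^*$, and let $J:A\to2^{Y^*}$ be a bounded operator such that*

(1) *at each $b\in A$ with $p\notin J(b)$, some affine map separates $J$ from $p$;*

(2) *there is an isomorphism $M:G\to Y$ such that each $x\in\partial A$ has some $u\in J(x)$ with $\langle u-p,M(x-a_0)\rangle\ge0$.*

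*Then $p\in J(\hat b)$ for some $\hat b\in A$.*

*Consequently, let $J:G\to2^{Y^*}$ be bounded and coercive, in the sense that*
$$\inf_{u\in J(x)}\frac{\langle u,Mx\rangle}{\|x\|}\to\infty\quad\text{as }\|x\|\to\infty$$
*for some isomorphism $M$. If $J$ is affinely pseudo-monotone, and in particular if it is $\beta$-pseudo-monotone for some affine kernel $\beta$, then $J$ is surjective.*

*Proof.* Suppose that $p\notin J(A)$. By (1) and Lemma 2.4, there are a ruled map $W$ and $\varepsilon>0$ with
$$\langle u-p,W(x)\rangle\ge\varepsilon\qquad(x\in A,\ u\in J(x)). \tag{3.1}$$
Put $W_t(x)=(1-t)W(x)+tM(x-a_0)$. Let $C$ bound $\|u-p\|$ and $\|W(x)\|$ for $x\in A$ and $u\in J(x)$. Let $\kappa=\inf_{\partial A}\|M(x-a_0)\|$, which is positive.

For $x\in\partial A$, pairing with the element given by (2) yields the first bound below, and the triangle inequality yields the second:
$$\|W_t(x)\|\ge\max\{(1-t)\varepsilon/C,\ t\kappa-(1-t)C\}.$$
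The right side has a positive minimum on $[0,1]$. By Lemma 2.5, $d(W,\operatorname{int}A)=1$, so $W$ has a zero in $A$. This contradicts (3.1).

For the last assertion, take a large ball centered at $a_0=0$ and use Lemma 2.3. □

**Corollary 3.2.** *Let $J:G\to Y^*$ be bounded and demicontinuous, and let $\gamma>1$. Suppose that for each $b\in G$ there are $M_b\in\mathcal L(G,Y)$ and $c_b>0$ with*
$$\langle J(a)-J(b),M_b(a-b)\rangle\ge c_b\|a-b\|^\gamma\qquad(a\in G).$$
*If one of the operators $M_b$ is onto, then $J$ is bijective.*

*Proof.* The inequality shows that $J$ and every $M_b$ are injective. It also shows that the sequences in Definition 2.1(1) converge in norm, so $J$ is $\beta$-pseudo-monotone. If $M_{a_0}$ is onto, it is an isomorphism. For any $p$, hypothesis (2) of Theorem 3.1 then holds with $M=M_{a_0}$ on a large ball centered at $a_0$. □

In the next application the multiplier depends on the gradient of the unknown. A colon denotes the Euclidean inner product of matrices.

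**Corollary 3.3.** *Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\sigma:\mathbb R^{N\times n}\to\mathbb R^{N\times n}$ be continuous with $|\sigma(\xi)|\le C(1+|\xi|)$. Suppose that there is $c>0$ such that each $\xi$ has an $N\times N$ matrix $Q(\xi)$, with $\|Q(\xi)\|\le1$, satisfying*
$$(\sigma(\eta)-\sigma(\xi)):Q(\xi)(\eta-\xi)\ge c|\eta-\xi|^2\quad\text{for all }\eta. \tag{3.2}$$
*Then $-\operatorname{div}\sigma(\nabla x)=p$ has a weak solution $x\in H_0^1(\Omega;\mathbb R^N)$ for every $p\in H^{-1}(\Omega;\mathbb R^N)$.*

*Proof.* Let $G=Y=H_0^1$ with norm $\|\nabla x\|_2$, and put $\langle J(x),y\rangle=\int\sigma(\nabla x):\nabla y$. This operator is bounded and continuous.

Taking $\eta$ of rank one in (3.2) shows that $Q(0)$ is invertible. Since $\int\nabla x=0$, we have $\langle J(x),Q(0)x\rangle\ge c\|x\|^2$, so $J$ is coercive. It remains to prove affine pseudo-monotonicity on a ball $A$. Fix $b\in A$.

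**Step 1.** We claim that for each $\varepsilon>0$ there is $M\in\mathcal L(G)$ with
$$\liminf_k\Big[\langle J(x_k),M(x_k-b)\rangle-\tfrac c2\|x_k-b\|^2\Big]\ge-\varepsilon \tag{3.3}$$
whenever $x_k\rightharpoonup b$ in $A$.

The admissible pairs $(\xi,Q)$ form a closed set with nonempty compact sections, so we may take $Q$ to be Borel. Extend $F=\nabla b$ by zero to $\mathbb R^n$, and put $Q_j=\rho_j*Q(F)$, where $\rho_j\geq 0$ are standard mollifiers. Multiplication by $Q_j$ is bounded on $G$. Since $v_k=x_k-b\to0$ in $L^2$, for fixed $j$ we have
$$\langle J(x_k),Q_jv_k\rangle=\int(\sigma(F+\nabla v_k)-\sigma(F)):Q_j\nabla v_k+o(1). \tag{3.4}$$

Apply (3.2) with base point $\eta$ and second point $\xi+\zeta$. The growth bound and Young's inequality give
$$(\sigma(\xi+\zeta)-\sigma(\xi)):Q(\eta)\zeta\ge\tfrac c2|\zeta|^2-C_1(1+|\xi|^2+|\eta|^2).$$
Averaging in $\eta$ with the mollifier shows that the integrand in (3.4) is at least
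$$\tfrac c2|\nabla v_k|^2-\varphi_j,\qquad \varphi_j=C_1(1+|F|^2+\rho_j*|F|^2).$$
On the set $\Omega_j=\{\|Q_j-Q(F)\|\le\alpha\}\subset\Omega$ we use (3.2) directly instead. The resulting integrated error is at most $C_2\alpha$, where $C_2$ depends only on $A$, $\sigma$ and $\Omega$. The integral in (3.4) is therefore at least
$$\tfrac c2\|v_k\|^2-C_2\alpha-\int_{\Omega\setminus\Omega_j}\varphi_j.$$
The functions $\varphi_j$ converge in $L^1(\Omega)$, and $|\Omega\setminus\Omega_j|\to0$. Choosing $\alpha$ small and then $j$ large proves (3.3).

**Step 2.** Let $p\ne J(b)$, and choose $m$ with $\langle J(b)-p,m\rangle=2$. By continuity and boundedness, there is $\lambda>0$ with
$$\langle J(x)-p,m\rangle+\tfrac{\lambda c}2\|x-b\|^2\ge1\qquad(x\in A).$$
Take $M$ from (3.3) with $\varepsilon=1/(2\lambda)$. Then $V(x)=m+\lambda M(x-b)$ satisfies (2.1), and Theorem 3.1 applies. □

**Example 3.4.** The matrix $Q$ in (3.2) cannot in general be chosen constant. Identify $\mathbb R^{2\times n}$ with $\mathbb C^n$. Choose a smooth $\theta:[0,\infty)\to[0,2\pi/3]$ which equals $2\pi/3$ near $0$, vanishes on $[1,\infty)$ and satisfies $|r\theta'(r)|\le1/8$. Put $\tau_\pm(\xi)=e^{\pm i\theta(|\xi|)}\xi$. For $r=\max(|\xi|,|\eta|)$, the inequality $s\log(r/s)\le r-s$ gives
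$$|\tau_\pm(\eta)-\tau_\pm(\xi)-e^{\pm i\theta(r)}(\eta-\xi)|\le|\eta-\xi|/8.$$

Take points $\xi_\pm$ at distance $40$, and define
$$e_\pm(\xi)=\tau_\pm(\xi-\xi_\pm)-(\xi-\xi_\pm),\qquad\sigma(\xi)=\xi+e_+(\xi)+e_-(\xi).$$
The map $e_\pm$ is bounded by $2$ and vanishes outside the unit ball about $\xi_\pm$. If $\xi$ is at least as close to $\xi_+$ as to $\xi_-$, then $|e_-(\eta)-e_-(\xi)|\le|\eta-\xi|/8$ for all $\eta$. Thus (3.2) holds with $Q(\xi)=e^{i\pi/3}$ and $c=1/4$. For the remaining $\xi$, take $Q(\xi)=e^{-i\pi/3}$.

On three open sets $\sigma$ is affine, with derivatives $1$, $e^{2\pi i/3}$ and $e^{-2\pi i/3}$. These sum to zero. Hence no constant matrix $Q$ makes $Q^T\sigma$ strictly monotone, even in rank-one directions.

We now turn to quasi-variational inequalities, and take $Y=G$.

**Theorem 3.5.** *Let $a_0$ be an interior point of $A$. Let $L:A\to2^G$ and $J:A\to2^{G^*}$ be mappings such that*

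(1) *$L$ has convex values, bounded range and weakly closed graph;*

(2) *$J$ is bounded and affinely pseudo-monotone;*

(3) *the set*
$$\Sigma=\Big\{b\in A:\sup_{a\in L(b)}\inf_{w\in J(b)}\langle w,b-a\rangle>0\Big\}$$
*is a weak neighborhood in $A$ of every $b\in\Sigma$ with $b\in L(b)$;*

(4) *for each $b\in\partial A$, we have $a_0\in L(b)$ and $\langle w,b-a_0\rangle\ge0$ for some $w\in J(b)$.*

*Then there is $\hat b\in A$ such that*

(a) *$\hat b\in L(\hat b)$;*

(b) *some $\hat w\in J(\hat b)$ satisfies $\langle\hat w,\hat b-a\rangle\le0$ for all $a\in L(\hat b)$.*

*Proof.* By (F2), it suffices to find a fixed point of $L$ outside $\Sigma$. Suppose that there is none.

**Step 1.** We use the partition of unity of Shih and Tan [18]. Let $N_\Sigma$ be the weak interior of $\Sigma$ in $A$. For $h\in G^*$, put
$$N_h=\{b\in A:\langle h,b-a\rangle>0\text{ for all }a\in L(b)\}.$$
These sets are weakly open in $A$, because the graph of $L$ is weakly compact. By (3) and the separation theorem, they cover $A$ together with $N_\Sigma$.

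Take a finite subcover $N_\Sigma,N_{h_1},\dots,N_{h_n}$ and a subordinate weakly continuous partition of unity $\delta_0,\dots,\delta_n$. Define
$$h(b)=\sum_{i=1}^n\delta_i(b)h_i,\qquad T(b)=\delta_0(b)J(b)+h(b).$$
If $\delta_0(b)>0$, choose $a\in L(b)$ with $\inf_{w\in J(b)}\langle w,b-a\rangle>0$. Otherwise choose any $a\in L(b)$. In both cases $\langle u,b-a\rangle>0$ for all $u\in T(b)$. Thus $0\notin T(A)$. By (4), $T$ satisfies hypothesis (2) of Theorem 3.1 with $p=0$ and $M=I$.

**Step 2.** Fix $b\in A$, and consider sequences $x_k\rightharpoonup b$ in $A$ and $u_k\in T(x_k)$.

If $\delta_0(b)=0$, then $u_k\to h(b)\ne0$ in norm. So a constant map separates $T$ from $0$ at $b$.

If $\delta_0(b)>0$, then $p=-h(b)/\delta_0(b)$ does not belong to $J(b)$. There are $w_k\in J(x_k)$ with
$$\|u_k-\delta_0(b)(w_k-p)\|\to0.$$
By (2.1), an affine map separating $J$ from $p$ at $b$ also separates $T$ from $0$ there.

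Theorem 3.1 now gives $0\in T(A)$, contrary to Step 1. □

The condition on $\Sigma$ can be replaced by a continuity condition on $L$ which involves the kernel.

**Theorem 3.6.** *Let $a_0$ be an interior point of $A$ and let $\beta$ be an affine kernel with values in $G$. Let $L:A\to2^G$ and $J:A\to2^{G^*}$ be mappings such that*

(1) *$L$ has convex values and weakly sequentially closed graph, and some bounded set meets every $L(b)$;*

(2) *$J$ is bounded and $\beta$-pseudo-monotone;*

(3) *whenever $x_n\rightharpoonup b$ in $A$ and $a,b\in L(b)$,*
$$\operatorname{dist}\big(a+(I-M_b)(x_n-b),\,L(x_n)\big)\to0;$$

(4) *hypothesis (4) of Theorem 3.5 holds.*

*Then there is $\hat b\in A$ satisfying (a) and (b) of Theorem 3.5.*

*Proof.* Suppose that there is no solution. Put $L_\rho(x)=\{y\in L(x):\|y\|\le\rho\}$. We consider only $\rho$ so large that these sets are nonempty and $A$ lies in the ball of radius $\rho$. Let $\Sigma_\rho$ be the corresponding set in Theorem 3.5. It increases with $\rho$. By (F1), the graph of $L_\rho$ and the set $K$ of fixed points of $L$ are weakly compact.

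We claim that each $b\in K$ lies in the weak interior in $A$ of some $\Sigma_\rho$. By (F2), there is $a\in L(b)$ with $\langle w,b-a\rangle>0$ for all $w\in J(b)$. Choose
$$\rho>1+\sup\{\|c+(I-M_b)(x-b)\|:x\in A,\ c\in\{a,b\}\}.$$
If $b$ is not in the weak interior of $\Sigma_\rho$, then (F1) and (F2) give $x_n\rightharpoonup b$ and $w_n\in J(x_n)$ with $\langle w_n,x_n-y\rangle\le0$ for all $y\in L_\rho(x_n)$. We may assume $w_n\rightharpoonup w$. By (3),
$$\limsup_n\big[\langle w_n,b-c\rangle+\langle w_n,M_b(x_n-b)\rangle\big]\le0\qquad(c\in\{a,b\}).$$
Taking $c=b$ and using (2), we obtain $w\in J(b)$ and $\langle w_n,M_b(x_n-b)\rangle\to0$. Taking $c=a$ then gives $\langle w,b-a\rangle\le0$, a contradiction. This proves the claim.

By compactness, one $\rho$ serves for all $b\in K$. Theorem 3.5 applies to $L_\rho$ and produces a point of $K\setminus\Sigma_\rho$, which is impossible. □

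For $M_b=I$, hypothesis (3) is the lower half of the weak Mosco continuity used in [12], required only at fixed points. It also holds in two other situations.

- Let $L(x)=Sx+C$, where $S\in\mathcal L(G)$ need not be compact, and let $M_b=I-S$.
- Let $L(x)=\{a:Sa\in C(x)\}$, where $S\in\mathcal L(G,\mathbb R^l)$ is onto and $C:A\to2^{\mathbb R^l}$ is lower semi-continuous for the weak topology. Then (3) holds for *every* affine kernel.

We next construct the degree. Let $O\subset G$ be open. We call a demicontinuous map $(x,t)\mapsto J_t(x)$ from $O\times[0,1]$ to $Y^*$ an *admissible family* if each point of $O\times[0,1]$ has a norm neighborhood $N$ with the following two properties. The map is bounded on $N$, and for each $(b,t)\in N$ there is $M\in\mathcal L(G,Y)$ such that
$$x_n\rightharpoonup b,\quad t_n\to t,\quad\limsup_n\langle J_{t_n}(x_n),M(x_n-b)\rangle\le0\quad\Longrightarrow\quad x_n\to b \tag{3.5}$$
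for all sequences $(x_n,t_n)$ in $N$. A single map is *admissible* if the constant family is.

**Theorem 3.7.** *To each admissible $J:O\to Y^*$ with compact zero set $K$ one can assign $\deg_2(J,O)\in\mathbb Z_2$ so that:*

(a) *if $\deg_2(J,O)\ne0$, then $K\ne\emptyset$;*

(b) *if $O_1,O_2\subset O$ are disjoint open sets covering $K$, then $\deg_2(J,O)=\deg_2(J,O_1)+\deg_2(J,O_2)$;*

(c) *$\deg_2(J_t,O)$ is constant along each admissible family whose zero set in $O\times[0,1]$ is compact;*

(d) *if $O$ is bounded and $J:\bar O\to G^*$ is bounded, demicontinuous, of class $(S_+)$ and nonzero on $\partial O$, then $\deg_2(J,O)$ is the Browder–Skrypnik degree [4], [20] reduced mod 2;*

(e) *if $G=Y=Y^*$ is a Hilbert space, every $C^1$ Fredholm map of index zero is admissible. When $K$ is compact, $\deg_2(J,O)$ is its Smale degree: the parity of the number of preimages, in a small neighborhood of $K$, of a regular value sufficiently close to $0$.*

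*Proof.* **Step 1.** Consider an admissible family and a compact interval $\Lambda\subset[0,1]$. Call an open set $\Omega$ *adapted on $\Lambda$* if it lies in a weakly compact set $D\subset O$ with two properties: the family is bounded on $D\times\Lambda$, and each point of $D\times\Lambda$ has an operator $M$ for which (3.5) holds for all sequences in $D\times\Lambda$. Open subsets of adapted sets are adapted.

Given a compact $K\subset O$ and $t_0\in[0,1]$, we find an adapted neighborhood of $K$. Choose $\rho>0$ so that, with $\Lambda=[t_0-\rho,t_0+\rho]\cap[0,1]$, each set $\bar B(x,3\rho)\times\Lambda$ with $x\in K$ lies in one neighborhood $N$ from the definition. Cover $K$ by finitely many open balls of radius $\rho$ centered in $K$. Let $\Omega$ be their union and $D$ the union of their closures.

If $x_n\rightharpoonup b$ in $D$, then for large $n$ the point $x_n$ lies in one of the closed balls that contain $b$. Hence $\|x_n-b\|\le2\rho$ for large $n$. The tails of all such sequences therefore lie in one ball $\bar B(x,3\rho)$, where $x\in K$ depends only on $b$. So $\Omega$ is adapted on $\Lambda$.

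**Step 2.** Let $\Omega$ be adapted on $\Lambda$. Let $C\subset\bar\Omega$ be closed, and suppose that $J_t(x)\ne0$ on $C\times\Lambda$. We claim that some ruled family satisfies
$$\inf_{C\times\Lambda}\langle J_t(x),W_t(x)\rangle>0. \tag{3.6}$$

Fix $(b,t)\in D\times\Lambda$ and its operator $M$. Choose $m\in Y$ with $\langle J_t(b),m\rangle=1$ if $J_t(b)\ne0$, and put $m=0$ otherwise. Suppose that $(x_n,t_n)\in C\times\Lambda$ converges weakly to $(b,t)$ and that
$$\langle J_{t_n}(x_n),m\rangle\to r,\qquad\langle J_{t_n}(x_n),M(x_n-b)\rangle\to s\le0.$$
Then $x_n\to b$. Hence $s=0$, $b\in C$, $J_t(b)\ne0$ and $r=1$. Lemma 2.2 provides a map $V(x)=m+kM(x-b)$ as required in Lemma 2.4, and (3.6) follows. Since the family is bounded on $C\times\Lambda$, the norm $\|W_t(x)\|$ is bounded away from zero there.

**Step 3.** For a single map $J$, choose an adapted $\Omega\supset K$ and a ruled map $W$ satisfying (3.6) on $\partial\Omega$. Define
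$$\deg_2(J,O)=d(W,\Omega).$$
The segment joining two choices of $W$ also satisfies (3.6), so the choice of $W$ does not matter. If $K\subset\Omega'\subset\Omega$ with $\Omega'$ open, apply Step 2 to $\bar\Omega\setminus\Omega'$ and use Lemma 2.5(d). This shows that $\Omega$ and $\Omega'$ give the same value. Two arbitrary choices of $\Omega$ are compared through their intersection.

For (a), if $K=\emptyset$ take $\Omega=\emptyset$. For (b), put $\Omega_i=\Omega\cap O_i$, and apply Step 2 to $\bar\Omega\setminus(\Omega_1\cup\Omega_2)$ together with Lemma 2.5(d).

For (c), apply Step 1 to the zero set of $J_{t_0}$. By compactness we can shrink $\Lambda$ around $t_0$ so that $\Omega$ contains all zeros of $J_t$ for $t\in\Lambda$. Step 2 and Lemma 2.5(a) show that the degree is constant on $\Lambda$. It is thus locally constant, hence constant.

**Step 4.** In (d), the class $(S_+)$ means that (3.5) holds with $M=I$, and $K$ is compact. After division by $k$, the affine maps in Step 2 have the form $x-c_i$. We may therefore take
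$$W(x)=x-\sum_i g_i(Px)c_i.$$
This map has index zero everywhere, so $d(W,\Omega)$ is its Leray–Schauder degree mod 2. That degree equals the Brouwer degree of $W$ on $\Omega\cap E$ for every finite-dimensional subspace $E$ containing the $c_i$.

Identify $E^*$ with $E$ by an inner product. By (3.6), the Galerkin map $x\mapsto J(x)|_E$ makes an acute angle with $W$ on the boundary of $\Omega\cap E$, so it has the same Brouwer degree. For large $E$ this is, by definition and excision, the Browder–Skrypnik degree.

**Step 5.** For (e), let $S=J'(x_0)$, and choose $\kappa>0$ with $\|Sv\|\ge\kappa\|v\|$ on $(\ker S)^\perp$. Take a closed ball about $x_0$ on which $\|J'-S\|\le\kappa/2$. If $x_n=b+v_n\rightharpoonup b$ in this ball, then $\|Sv_n\|\ge\kappa\|v_n\|-o(1)$, and
$$\langle J(x_n),Sv_n\rangle\ge\|Sv_n\|\big(\|Sv_n\|-\tfrac\kappa2\|v_n\|\big)-o(1)\ge\tfrac{\kappa^2}2\|v_n\|^2-o(1).$$
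Thus $J$ is admissible, and so is each family $J-ty$.

On a small ball about a regular zero $x_0$ we may take $W=S(\cdot-x_0)$, so the degree there is $1$. Fredholm maps are locally proper, so $J$ is proper on the closure of a small neighborhood $\Omega$ of $K$. For small $y$, the family $J-ty$ therefore has compact zero set in $\Omega\times[0,1]$. If $y$ is a regular value, (b) and (c) give the asserted formula. □

Our last example shows that the affine maps in hypothesis (1) of Theorem 3.1 cannot be replaced by quadratic maps, even by ones that are weakly continuous on bounded sets.

**Example 3.8.** Let $\mathcal T$ be the set of finite ordered binary trees. Each is either the one-point tree $\circ$, of height $0$, or a pair $(\mu,\nu)$ of trees, whose height is one more than the larger of their heights. Let $G=Y=\ell^2(\mathcal T)$, let $A$ be its unit ball, and let $e$ be the unit vector at $\circ$. Define
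$$q(x)(\circ)=0,\qquad q(x)(\mu,\nu)=x(\mu)x(\nu),\qquad W(x)=x-2q(x)-e.$$
The map $W$ is quadratic and weakly continuous on bounded sets. We have $\|2q(x)+e\|^2=4\|x\|^4+1\ge4\|x\|^2$, so $\|W(x)\|\ge1/2$ for all $x$.

We claim that
$$\|\lambda x-2q(x)-e\|\ge1/14\qquad(\|x\|=1,\ \lambda\ge0). \tag{3.7}$$
Otherwise comparison of norms gives $|\lambda-\sqrt5|<1/14$, and so $\|\sqrt5x-2q(x)-e\|<1/7$. Let $s_j$ be the sum of $x(\mu)^2$ over trees of height at most $j$, with $s_{-1}=0$. Projecting onto the trees of height at most $j+1$ gives
$$\sqrt{5s_{j+1}}\le\sqrt{4s_j^2+1}+1/7.$$
Since $\sqrt2+1/7<\sqrt{5/2}$, induction gives $s_j\le1/2$ for all $j$. This contradicts $s_j\to1$, and (3.7) follows.

Put $J(x)=x+W(x)/\|W(x)\|$. This map is Lipschitz on $A$. On $\partial A$ we have $\langle J(x),x\rangle\ge0$, and (3.7) with $\lambda=1+\|W(x)\|$ gives $\|J(x)\|\ge1/56$. It follows that
$$\langle J(x),W(x)\rangle=\tfrac12\|W(x)\|\big(\|J(x)\|^2+1-\|x\|^2\big)$$
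has a positive lower bound on $A$. So $W$ separates $J$ from $0$ at every point of $A$, and the boundary condition of Theorem 3.1 holds, but $J$ has no zero in $A$.

**Remark 3.9.** (1) Theorems 3.5 and 3.6 are modeled on Theorems 3.1 and 3.2 of [6]. They do not require continuity of the kernel or the finite convexity hypothesis (7) of [6, Theorem 3.1]. They do not contain those theorems, however. We work in reflexive spaces, the set $A$ has interior points, and there is no term $g$. Our set $\Sigma$ uses $J(b)$ in place of $J(a)$, and the kernel occurs in the hypotheses only.

(2) The Browder–Skrypnik degree has no integer-valued extension satisfying Theorem 3.7(c). By Kuiper's theorem [15], a norm continuous path of isomorphisms joins the identity of real $\ell^2$ to a reflection in a hyperplane. This path is an admissible family, and the Browder–Skrypnik degrees of its endpoints are $1$ and $-1$.

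(3) Existence theorems for elliptic systems such as those in [11] assume that $\sigma$ itself is monotone or quasi-monotone. They do not cover Example 3.4.

(4) Testing against affine maps and using their fixed points goes back to the proof of Hart and Schmeidler [10] for correlated equilibria. It underlies the finite-dimensional expected variational inequalities of [22]. The gluing of local test maps is familiar from discontinuous games [1]. Maps which are affine along a subspace of finite codimension appear in Shnirel'man's degree [19], and the quasilinear Fredholm maps of [8] are closely related. In those works the Fredholm property is assumed, whereas here the semi-Fredholm estimate (2.4) is derived from the boundary condition.
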